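# Entanglement Entropy of Free and Rapidly Rotating Fermions from Position Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many position snapshots ("pictures") are needed to measure the entanglement entropy of a Lipschitz domain of linear size $L\gg1$. We consider pure states of non-interacting fermions of bounded density in dimension $d\ge2$ whose density correlations decay faster, by some power, than those of a Fermi surface. This class contains the rapidly rotating trapped gas, edge included. From $n\ge 2$ pictures, an explicit estimator gives the Rényi entropy $S_q$, $q>1$, with a relative error $e_n$ independent of $L$, up to $o(L^{d-1})$. In this sense four pictures give $S_2$ within 2%. No quantum measurement on $n$ copies has a smaller worst-case error. If only the number of fermions in the domain is recorded, the number of shots must instead grow as a power of $L$, with an exponent that diverges with the accuracy. Finally, we treat arbitrary interacting fermions in the lowest Landau level. Pictures alone then give the entropy of a disk of radius $r$ to any fixed small additive error, and the worst-case number required is $\exp[\Theta(r^4)]$.

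---

A quantum gas microscope records the positions of all the atoms and destroys the state. Entanglement depends on phases which such a picture does not show, and the general ways of accessing it are expensive. Interfering several copies takes a number of runs exponential in the entropy [1]. For non-interacting fermions one can use tomography or related tests, but these need changes of basis, and their known cost grows with the number of modes [2,3].

This explains the interest of the Full Counting Statistics (FCS), the law of the number $N_D$ of fermions in a domain $D$. Without interactions, the FCS determines the entanglement entropy [4,5]. For a Fermi gas, homogeneous or in the bulk of a smooth trap, the variance alone gives the leading order [6,7]. Lacroix-A-Chez-Toine, Majumdar and Schehr [8] showed that this shortcut is unreliable. For rapidly rotating fermions, the ratio of entropy to variance takes a different value in the bulk, and it varies across the edge. An unknown state therefore calls for higher cumulants. With interactions even the full cumulant series fails, as seen for the Laughlin state [9].

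These works take the FCS as exactly known. They leave open how well the entropy can be measured in finitely many runs. In this Letter we answer this question for a large class of non-interacting states. We find the exact optimal error in terms of the number of runs and of the spatial resolution. We also show that in the lowest Landau level (LLL) pictures remain sufficient in the presence of interactions.

Several ingredients are classical. Charge cumulants of clustering states are boundary quantities [10,11], and our unbiased cumulant estimator is Good's [12]. The duality between polynomial approximation and moment matching is standard in statistics [13,14], and has been applied to biased coins [15,16]. That LLL density matrices are determined by their diagonals goes back to MacDonald and Girvin [17]. To our knowledge, Theorems 1–3 are new.

*Model.* A Slater state is described by an orthogonal projection $P$ on $L^2(\mathbb R^d)$, $d\ge2$. A picture is one sample of the determinantal process with kernel $P(x,y)$, and different pictures are independent. We write
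$$c(U,U')=\int_U\!dx\int_{U'}\!dy\,|P(x,y)|^2,\qquad\text{so that}\quad{\rm Var}(N_U)=c(U,U^c).$$
For $K\ge1$ and $0\le\alpha\le1$, the class $\mathcal C(K,\alpha)$ consists of the states with $\langle N_Q\rangle\le K$ for every unit cube $Q$, and with
$$\int_Qdx\int_{|y-x|\ge\rho}dy\,|P(x,y)|^2\le K\rho^{\,d-1-\alpha}\quad\text{for every cube $Q$ of side }\rho\ge1.\tag{1}$$
This condition involves only the pair correlation function. No symmetry, gap or Hamiltonian is assumed. A Fermi surface corresponds to $\alpha=0$. Condition (1) holds if $|P(x,y)|\le C(1+|x-y|)^{-(d+1+\alpha)/2}$. It also holds with $\alpha=1$, uniformly in the particle number, for the rotating gas of [8] with a bounded number of occupied Landau levels (Supplementary Material, Sec. I).

We take $D=LD_0$, where $D_0$ is a fixed bounded Lipschitz domain. In terms of the eigenvalues $\lambda_i$ of the overlap operator $P1_DP$, one has [8,18]
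$$S_q=\sum_ih_q(\lambda_i),\qquad\langle N_D^p\rangle_c=\sum_ib_p(\lambda_i).\tag{2}$$
Here $h_q(\lambda)=\ln[\lambda^q+(1-\lambda)^q]/(1-q)$, $h_1$ is its limit as $q\to1$, and $b_p(\lambda)$ is the $p$-th cumulant of a Bernoulli variable of mean $\lambda$. The polynomials $b_2,\dots,b_k$ form a basis of the space $\mathcal P_k$ of polynomials of degree at most $k$ that vanish at $0$ and $1$.

To treat all entropies at once, we estimate $H=\sum_ih(\lambda_i)$ and measure the error in units of $W=\sum_iw(\lambda_i)$, assumed finite. The functions $h,w$ are continuous on $[0,1]$ and vanish at both ends, with $w>0$ inside and $h/w$ bounded. We define
$$e_k=\min_{\pi\in\mathcal P_k}\ \sup_{0<\lambda<1}\frac{|h(\lambda)-\pi(\lambda)|}{w(\lambda)}.\tag{3}$$
For $h=w=h_q$ this is a relative error. Constants $C,c$ may depend on $D_0,K,\alpha,k,h,w$, but not on the state, on $L$, on the resolution or on the number of pictures.

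*Main results.* Cut space into a grid of cubes $Q$ of side $\ell$, with $1\le\ell\le L$, and set $v=\ell^{d-1}$. From the $t$-th picture we keep only the *cell counts* $N^{(t)}_{Q\cap D}$ and $N^{(t)}_{Q\setminus D}$. For a batch of $p\ge2$ pictures, let $\omega=e^{2\pi i/p}$ and form
$$\frac1p\,{\rm Re}\sum_Q\xi_Q\,(-\eta_Q)^{p-1},\qquad\xi_Q=\sum_{t=1}^p\omega^tN^{(t)}_{Q\cap D},\quad\eta_Q=\sum_{t=1}^p\omega^tN^{(t)}_{Q\setminus D}.\tag{4}$$
Given $n$ pictures, $Y_p$ denotes the average of (4) over $\lfloor n/p\rfloor$ disjoint batches.

**Theorem 1.** *Let $\alpha>0$ and $2\le k\le n$. There is a position of the grid, depending only on $D,\ell,k$, such that for all $P\in\mathcal C(K,\alpha)$ and $2\le p\le k$,*
$$\mathbb E\,\big|Y_p-\langle N_D^p\rangle_c\big|\le CL^{d-1}\Delta,\qquad\Delta=\ell^{-\alpha/6}+\sqrt{\frac{v^{k-1}}{nL^{d-1}}}.\tag{5}$$
*If $\sum_pc_pb_p$ attains the minimum in (3), then $\hat H=\sum_pc_pY_p$ satisfies*
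$$\mathbb E\,\big(|\hat H-H|-e_kW\big)_+\le CL^{d-1}\Delta.\tag{6}$$

For fixed $n$, the choice $k=n$, $\ell=L^{1/n}$ makes $\Delta$ a negative power of $L$. The next theorem shows that the constant $e_k$, the required resolution and the condition $\alpha>0$ are all sharp.

**Theorem 2.** *Let $k\ge2$, $0\le e<e_k$ and $\delta>0$. There is $c>0$ such that, for large $L$, every estimator obeys*
$${\rm Prob}\big(|\hat H-H|>eW+cL^{d-1}\big)\ge1/3\tag{7}$$
*for some $P\in\mathcal C(K,\alpha)$, in each of the following situations.*

*(i) The estimator uses an arbitrary quantum measurement, possibly collective, on $n\le k$ copies of the state.*

*(ii) It uses only the cell counts of $n$ pictures on a given grid, and $nL^{d-1}\le v^{k-\delta}$.*

*(iii) It uses $n$ complete pictures, $\alpha=0$, and $n\le L^{(d-1)(k-1-\delta)}$.*

*For $d=2$ and $K$ large enough, (i) and (ii) remain true among LLL states, with $cL$ replaced by $L/\ln L$.*

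To combine the two theorems, take $\alpha>0$ and $\ell=L^b$ with $0<b\le1$. Let $n\ge2$ be either fixed (then set $a=0$) or of order $L^{(d-1)a}$. If $(1+a)/b$ is not an integer, the optimal worst-case error from cell counts is exactly $e_{k_*}W$, up to $o(L^{d-1})$, where
$$k_*=\min\Big\{n,\ \Big\lceil\frac{1+a}{b}\Big\rceil\Big\}.\tag{8}$$

For $h=w=h_q$ with $q>1$, the ratio $h_q/[\lambda(1-\lambda)]$ is continuous and positive on $[0,1]$, and it is not a polynomial. Hence $e_k>0$ and $e_k\to0$. For integer $q$ the ratio is analytic and the decay is exponential. Since $N_D$ is a function of the cell counts at $\ell=L$, part (ii) shows that no fixed power of $L$ measurements of $N_D$ reaches every accuracy.

For $q=2$ the ratio ranges over $[2,4\ln2]$. Using the symmetry $\lambda\leftrightarrow1-\lambda$, this gives $e_2=e_3=(2\ln2-1)/(2\ln2+1)\approx0.162$. A direct evaluation shows that $2.469\,b_2-0.506\,b_4$ is within 2% of $h_2$. Thus
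$$\hat S_2=2.469\,Y_2-0.506\,Y_4\tag{9}$$
gives $S_2$ within 2%, up to $o(L^{d-1})$, from four pictures. In $d=2$, guaranteeing 16% from $N_D$ alone takes $L^{2-o(1)}$ shots.

For the von Neumann entropy, $h=w=h_1$ gives $e_k=1$, so no finite number of copies guarantees a relative accuracy. An additive accuracy can be reached. For LLL states in $\mathcal C(K,\alpha)$ and $1/(1+\alpha)<\beta<1$, $n$ pictures give $S_1$ within $C_\beta L\,n^{-2(1-\beta)}+o(L)$, with $C_\beta$ independent of $n$ (Sec. I).

Our last result needs neither the Slater form nor condition (1). It is proved in Sec. IV.

**Theorem 3.** *Let $q\ge1$, $r\ge1$ and $0<\varepsilon<1/2$, and let $D$ be a Borel subset of a disk of radius $r$. For every $N$ and every $N$-fermion state in the LLL,*
$$n=\big\lceil\exp\big[C_q\,(r^2+\ln(1/\varepsilon))^2\big]\big\rceil\tag{10}$$
*pictures give $S_q(D)$ within $\varepsilon$, with probability at least $1-\varepsilon$. Conversely, let $D$ be a disk of large radius $r$. No estimator using $e^{cr^4}$ pictures gives $S_q(D)$ within $1/4$, with probability $2/3$, for all pure LLL states.*

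*Entanglement entropy.* By (2) and (3), $|H-\sum_pc_p\langle N_D^p\rangle_c|\le e_kW$. Hence (6) follows from (5), which is proved in the next part. Here we prove Theorem 2(i).

**Lemma 1.** *If $0\le e<e_k$, there are two finite lists $\Lambda_\pm$ of points of $[0,1]$, of equal length and with equal power sums of orders $1,\dots,k$, such that*
$$\sum_{\Lambda_+}(h-ew)>\sum_{\Lambda_-}(h+ew).\tag{11}$$

*Proof.* Consider the closed sets $\{\pi\in\mathcal P_k:|h(\lambda)-\pi(\lambda)|\le ew(\lambda)\}$, for rational $\lambda\in(0,1)$. Their intersection is empty, and any $k-1$ of them have compact intersection. So finitely many of them, indexed by a set $F$, already have empty intersection.

By duality in $\mathbb R^F$, some signed measure $\nu$ on $F$ annihilates $\mathcal P_k$ and has $\int h\,d\nu>e\int w\,d|\nu|$. The annihilation conditions have rational coefficients, so we may take the weights rational. Adding rational masses at $0$ and $1$ makes $\nu$ annihilate all polynomials of degree at most $k$. Clear the denominators and take the positive and negative parts. ∎

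Choose of order $L^{d-1}$ points of $\partial D$ at mutual distances at least $2\sqrt d$. Within distance $1/4$ of the $j$-th point, take a small ball in $D$ and another outside $D$, carrying normalised orbitals $u_j$ and $u_j'$. Put one fermion in each *dimer* orbital
$$\sqrt{\lambda_j}\,u_j+e^{i\theta_j}\sqrt{1-\lambda_j}\,u_j'.\tag{12}$$
This state lies in $\mathcal C(1,\alpha)$, and its overlap eigenvalues are the $\lambda_j$. Under a fixed isometry it is a product state of two-level systems.

Draw all parameters independently, with $\theta_j$ uniform and $\lambda_j$ uniform in $\Lambda_+$. Define a second ensemble in the same way from $\Lambda_-$. After averaging over $\theta_j$, the nonzero matrix elements of $n$ copies of one dimer are $\lambda_j^s(1-\lambda_j)^{n-s}$, $0\le s\le n$. For $n\le k$ the two ensembles therefore have the same $n$-copy density matrix, and $\hat H$ has the same law in both.

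By (11) and the law of large numbers, there are $c>0$ and a threshold $T$ with the following property, with probability tending to one. In the first ensemble $H-eW-cL^{d-1}>T$, and in the second $H+eW+cL^{d-1}<T$. The two failure probabilities thus add up to at least $1-o(1)$, which proves (7).

*Full Counting Statistics.* We now prove (5) and Theorem 2(ii). For disjoint bounded sets $U_a$ and small $t_a$,
$$\ln\big\langle e^{\sum_at_aN_{U_a}}\big\rangle={\rm Tr}\ln\Big[1+\sum_a(e^{t_a}-1)P1_{U_a}P\Big].\tag{13}$$

We first record two consequences of (1). For $1\le\rho\le L$, the points of $D$ at depth between $\rho$ and $2\rho$ are covered by $C(L/\rho)^{d-1}$ cubes of side $\rho$. We sum (1) over dyadic depths, and use $\int|P(x,y)|^2dy=P(x,x)$ at depths below 1. This gives
$${\rm Var}(N_D)\le CL^{d-1},\qquad c\big(\{x\in D:{\rm dist}(x,\partial D)\ge\rho\},D^c\big)\le CL^{d-1}\rho^{-\alpha}.\tag{14}$$
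The same argument bounds the variances of $N_Q$, $N_{Q\cap D}$ and $N_{Q\setminus D}$ by $Cv$.

(i) *The mean.* Consider a joint cumulant of $j$ variables of type $\xi,\eta$ and $j'$ conjugated ones. It equals the corresponding cumulant of the counts, multiplied by $\sum_t\omega^{t(j-j')}$. It therefore vanishes unless $p$ divides $j-j'$. So the mean of the $Q$-term of (4) is the joint cumulant of $N_{Q\cap D}$, taken once, and $-N_{Q\setminus D}$, taken $p-1$ times.

Write $A=1_D$, $B=1-A$, $A_Q=A1_Q$ and $B_Q=B1_Q$. By (13),
$$\mathbb E\,Y_p=\partial_\mu^{p-1}\Big|_{\mu=0}\sum_{j=1}^{p-1}(1-e^{-\mu})^j\,\tilde m_j,\qquad\tilde m_j=\sum_Q{\rm Tr}\,A_QP(B_QP)^jA_Q.\tag{15}$$
If $\tilde m_j$ is replaced by $m_j={\rm Tr}\,AP(BP)^jA=\sum_i\lambda_i(1-\lambda_i)^j$, the right side becomes $\langle N_D^p\rangle_c$. Indeed, $b_p(\lambda)$ is the $(p-1)$-th derivative of $\lambda/[\lambda+(1-\lambda)e^{-\mu}]$ at $\mu=0$.

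(ii) *The bias.* Telescoping gives
$$m_j-\tilde m_j=\sum_{i=0}^{j-1}\sum_Q{\rm Tr}\big[A_Q(PB)^{j-i}E_{Q,i}\big],\qquad E_{Q,i}=(B-B_Q)P(B_QP)^iA_Q.$$
Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Since $\sum_Q\|A_QPB\|_2^2={\rm Var}(N_D)$, the Cauchy–Schwarz inequality yields
$$|m_j-\tilde m_j|\le\sum_i\Big({\rm Var}(N_D)\sum_Q\|E_{Q,i}\|_2^2\Big)^{1/2}.\tag{16}$$

Set $\rho=\ell^{1/3}$. Consider the points within $\rho+\sqrt d$ of $\partial D$ and within $k\rho+\sqrt d$ of a face of the grid. Averaged over translations of the grid, their volume is at most $CL^{d-1}\rho^2/\ell$. We fix a translation for which this bound holds. For $0\le s\le k-1$, let
$$U_{Q,s}=\{x\in Q:\ {\rm dist}(x,\partial D)\le(s+1)\rho,\ \ {\rm dist}(x,Q^c)\ge(k-s)\rho\}.$$
We split the last factor $A_Q$ of $E_{Q,i}$ into its parts outside and inside $U_{Q,0}$.

The outside part contributes at most $\sum_Qc\big((Q\cap D)\setminus U_{Q,0},D^c\big)$ to the sum of squared norms. Each point concerned is either deeper than $\rho$, or close to both $\partial D$ and a face. By (14), the density bound and the choice of the grid, the sum is at most $CL^{d-1}(\rho^{-\alpha}+\rho^2/\ell)$.

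For the inside part, insert $1_{U_{Q,s}}+1_{U_{Q,s}^c}$ to the left of the $s$-th factor $P$, counted from the right. The term that always stays in $U_{Q,s}$ is annihilated by $B-B_Q$. We group the other terms by their first exit. Each group is a product of contractions with one factor $1_{U_{Q,s}^c}P1_{U_{Q,s-1}}$. These two sets are at distance at least $\rho$, so (1) gives
$$\sum_Q\|1_{U_{Q,s}^c}P1_{U_{Q,s-1}}\|_2^2\le\int_{{\rm dist}(x,\partial D)\le k\rho}\!dx\int_{|y-x|\ge\rho}\!dy\,|P(x,y)|^2\le CL^{d-1}\rho^{-\alpha}.$$
Inserting both estimates in (16), we get $|m_j-\tilde m_j|\le CL^{d-1}\ell^{-\alpha/6}$.

(iii) *The fluctuations.* Only the $O(L^{d-1}/v)$ cubes that meet $\partial D$ contribute to (4). Expand the covariance of $\xi_Q\eta_Q^{p-1}$ and $\xi_{Q'}\eta_{Q'}^{p-1}$ in cumulants. It is a sum over partitions of the $2p$ factors in which some block meets both products. Singletons vanish, so there are at most $p$ blocks.

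A block involving a single set $U$ is at most $C\,{\rm Var}(N_U)\le Cv$, by (2). By (13), any other block is a fixed linear combination of cyclic traces ${\rm Tr}(1_{U_1}P1_{U_2}P\cdots)$ that visit every set involved. If it involves only $Q\cap D$ and $Q\setminus D$, each trace passes between them at least twice. It is then at most $c(Q\cap D,Q\setminus D)\le Cv$. Likewise, a block involving two cubes $Q\ne Q'$ is at most $C\,c(Q,Q')$.

Since $\sum_{Q'\ne Q}c(Q,Q')={\rm Var}(N_Q)\le Cv$, the variance of (4) is at most $C(L^{d-1}/v)\,v^p$. Averaging over batches gives ${\rm Var}(Y_p)\le CL^{d-1}v^{k-1}/n$. This completes the proof of Theorem 1.

For Theorem 2(ii) we use the following estimate, proved in Sec. II.

**Lemma 2.** *Let $F_\pm$ be the law of a sum of independent Bernoulli variables whose parameters run $M$ times through $\Lambda_\pm$. Then, for large $M$,*
$$\sum_x\big(\sqrt{F_+(x)}-\sqrt{F_-(x)}\big)^2\le CM^{1-k}(\ln M)^{2k+2}.\tag{17}$$

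Take the dimers (12), with each ball inside a single cube of the grid. Group them according to the pair of cubes that they occupy. There are $O(L^{d-1}/v)$ groups. Discard those with fewer than $c'v$ dimers, with $c'$ small, and trim the others to a multiple of the length of $\Lambda_\pm$. Of order $L^{d-1}$ dimers remain.

Fill every group with copies of $\Lambda_+$ to get one state, and with copies of $\Lambda_-$ to get another. The cell counts are functions of the numbers of fermions that the groups place in $D$, and these numbers are independent. The squared Hellinger distance (17) is subadditive over independent variables. For the whole data set it is therefore at most $CnL^{d-1}v^{-k}(\ln v)^{2k+2}$, which tends to zero. The two laws of $\hat H$ merge in total variation, and the threshold argument based on (11) gives (7). Part (iii) and the LLL statement are proved in Sec. III.

In conclusion, for Slater states obeying (1) with $\alpha>0$, position measurements are an optimal probe of entanglement, in the worst case and to leading order in $L$. The boundary of a large domain provides many weakly correlated samples in each picture, and recording $N_D$ alone loses them. The estimator is the same in the bulk and at the edge of the rotating gas, where no fixed multiple of the variance gives the entropy [8]. Theorems 1 and 2 assume zero temperature and ideal detection, and we have not optimised the finite-size term in (5). It remains open whether a bounded number of pictures suffices for gapped interacting liquids, for which (10) is presumably far too pessimistic.

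## References

[1] H. Pichler, L. Bonnes, A. J. Daley, A. M. Läuchli, P. Zoller, New J. Phys. **15**, 063003 (2013).

[2] R. Rubin, arXiv:2611.13428.

[3] *What joint measurements buy in testing and estimating invariants of fermionic Gaussian states*, arXiv:2612.19191.

[4] I. Klich, L. Levitov, Phys. Rev. Lett. **102**, 100502 (2009).

[5] H. F. Song, C. Flindt, S. Rachel, I. Klich, K. Le Hur, Phys. Rev. B **83**, 161408(R) (2011).

[6] H. Leschke, A. V. Sobolev, W. Spitzer, Phys. Rev. Lett. **112**, 160403 (2014).

[7] P. Ma, D. Zheng, arXiv:2610.29076.

[8] B. Lacroix-A-Chez-Toine, S. N. Majumdar, G. Schehr, Phys. Rev. A **99**, 021602(R) (2019); arXiv:1809.05835.

[9] A. Petrescu *et al.*, arXiv:1405.7816.

[10] Ph. A. Martin, T. Yalcin, J. Stat. Phys. **22**, 435 (1980).

[11] L. Charles, B. Estienne, Commun. Math. Phys. **376**, 521 (2020).

[12] I. J. Good, Math. Proc. Camb. Phil. Soc. **78**, 333 (1975).

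[13] O. Lepski, A. Nemirovski, V. Spokoiny, Probab. Theory Relat. Fields **113**, 221 (1999).

[14] Y. Wu, P. Yang, IEEE Trans. Inf. Theory **62**, 3702 (2016).

[15] K. Tian, W. Kong, G. Valiant, *Learning populations of parameters*, NeurIPS (2017).

[16] C. Daskalakis, C. Papadimitriou, Probab. Theory Relat. Fields **162**, 679 (2015).

[17] A. H. MacDonald, S. M. Girvin, Phys. Rev. B **38**, 6295 (1988).

[18] I. Klich, J. Phys. A **39**, L85 (2006).

[19] B. Rider, B. Virág, Int. Math. Res. Not. **2007**, rnm006.

[20] J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).

---

# Supplementary Material

We use the units of [8]. The LLL is spanned by $\phi_a(z)=z^ae^{-|z|^2/2}/\sqrt{\pi a!}$, $a\ge0$. The weight of $\phi_a$ in the disk $|z|\le r$ is
$$\tau_a={\rm Prob}\big({\rm Poisson}(r^2)>a\big)\le\big(er^2/(a+1)\big)^{a+1}.\tag{S1}$$

## I. The rotating gas and the von Neumann entropy

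### (i) Condition (1)

Let $n_1,n_2$ be the two oscillator quantum numbers of the rotating trap, and let $\Pi_j$ project on the Landau level $n_2=j$. The ground states have the form $P=\sum_{j\le\nu}\Pi_j1(n_1<N_j)$, with density at most $(\nu+1)/\pi$. We show that, for smooth compactly supported real $f$,
$$\tfrac12\iint|f(x)-f(y)|^2|P(x,y)|^2=\|(1-P)fP\|_2^2\le C_\nu\int|\nabla f|^2.\tag{S2}$$
For the Ginibre ensemble, compare [19].

Transitions out of level $j$ contribute at most $\frac12\iint|f(x)-f(y)|^2|\Pi_j(x,y)|^2$. This obeys the bound, since $|\Pi_j(x,y)|$ is a function of $x-y$ with Gaussian decay.

For transitions within level $j$, let $X=\Pi_jf\Pi_j$ and let $a^\dagger$ raise $n_1$. Fix $s\ge1$, and put $x_n=\langle n+s|X|n\rangle$ and
$$y_n=\langle n+s+1|[a^\dagger,X]|n\rangle=\sqrt{n+s+1}\,x_n-\sqrt{n+1}\,x_{n+1}.$$
Subtracting from $|y_n|^2$ the same square with $x_n$ and $x_{n+1}$ exchanged gives $|y_n|^2\ge s(|x_n|^2-|x_{n+1}|^2)$. Since $x_n\to0$, it follows that $s|x_n|^2\le\sum_{n'}|y_{n'}|^2$.

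At most $s$ values of $n$ satisfy $n<N_j\le n+s$. These transitions therefore contribute at most $\|[a^\dagger,X]\|_2^2$. Now $[a^\dagger,f]$ is a constant linear combination of first derivatives of $f$, and $\Pi_j$ has density $1/\pi$. This proves (S2).

Finally, take $f=1$ on a square of side $\rho/10$, supported within distance $\rho/2$ of it, with $|\nabla f|\le C/\rho$. Summing over the 100 such squares that tile $Q$ gives (1) with $\alpha=1$.

### (ii) Von Neumann entropy

Let $h=h_1$ and $w=[\lambda(1-\lambda)]^\beta$, with $0<\beta<1$. We start from
$$-\lambda\ln\lambda=\int_0^\infty\frac{\lambda(1-\lambda)\,dt}{(\lambda+t)(1+t)}.$$
Multiply the integrand by $1-T_j(1-2\lambda)/T_j(1+2t)$, where $T_j$ is the Chebyshev polynomial. The integral becomes an element of $\mathcal P_{j+1}$. Since $T_j(1+2t)\ge1+2j^2t$ and $\lambda/(\lambda+t)\le(\lambda/t)^\beta$, the error is at most $C_\beta j^{-2(1-\beta)}w(\lambda)$. Adding the mirror image gives $e_k\le C_\beta k^{-2(1-\beta)}$.

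It remains to show that $W={\rm Tr}(BPAPB)^\beta\le CL$ for LLL states in the class, when $\beta>1/(1+\alpha)$. Write $A=\sum_sA_s$, where $A_s$ is the layer at dyadic depth $s\ge1$ and the first layer extends to the boundary. By (14), $Z_s=BPA_sPB$ has trace at most $CLs^{-\alpha}$.

For $0<\gamma\le1$, the function ${\rm Tr}(\cdot)^\gamma$ is subadditive on positive operators. Covering the layer by unit disks and using (S1), we get ${\rm Tr}Z_s^\gamma\le{\rm Tr}(\Pi_0A_s\Pi_0)^\gamma\le C_\gamma Ls$. With $\beta=\theta+(1-\theta)\gamma$, Hölder's inequality gives ${\rm Tr}Z_s^\beta\le CLs^{1-\theta-\alpha\theta}$. For small $\gamma$ the exponent is negative, and the sum over $s$ is at most $CL$.

## II. Sums of Bernoulli variables

We prove Lemma 2. Let $g_\pm(z)=\prod_{\lambda\in\Lambda_\pm}(1-\lambda+\lambda z)$. By Newton's identities, $g_+-g_-=O(|z-1|^{k+1})$.

The sums of $\lambda(1-\lambda)$ over the two lists are equal, and by (11) they are not zero. Each list therefore contains a point of $(0,1)$, and
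$$|g_\pm(e^{\mu+it})|\le g_\pm(e^\mu)\,e^{-ct^2}\qquad\text{for }|\mu|\le1,\ |t|\le\pi.$$

Let $x$ be an integer within $\sqrt M\ln M$ of the common mean. Choose $\mu=O(\ln M/\sqrt M)$ such that $F_-$, tilted by $e^{\mu\,\cdot}$, has mean $x$. A sum of independent Bernoulli variables with integer mean has its mode at the mean [20]. Chebyshev's inequality then gives
$$F_-(x)\ge cM^{-1/2}g_-(e^\mu)^Me^{-\mu x}.$$
Since $M|\mu|^3\to0$, we also have $g_+(e^\mu)^M\le2g_-(e^\mu)^M$. Cauchy's formula on the circle $|z|=e^\mu$ now yields
$$|F_+(x)-F_-(x)|\le Cg_-(e^\mu)^Me^{-\mu x}\int_{-\pi}^{\pi}M(|\mu|+|t|)^{k+1}e^{-cMt^2}dt.$$
Thus $|F_+(x)/F_-(x)-1|\le CM^{(1-k)/2}(\ln M)^{k+1}$. By Hoeffding's inequality, the other values of $x$ have probability $O(e^{-c\ln^2M})$ under both laws. This proves (17).

## III. The remaining cases of Theorem 2

### (i) The case $\alpha=0$

Take two cubes of side $cL$, one inside $D$ and one outside. Use $J$ dimers with parameters running through $\Lambda_+$ or $\Lambda_-$, where $J$ is a small multiple of $L^{d-1}$. Divide each cube into $JT$ pieces of equal volume and distribute them at random, $T$ to each dimer. Let $u_j,u_j'$ in (12) be the normalised indicators of the resulting sets.

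For $J/L^{d-1}$ small enough, the density is at most $1/L$ and $J\le L^{d-1}$. Hence the state lies in $\mathcal C(1,0)$.

Fix $L$ and $n$, and let $T\to\infty$. Given the side of each fermion in each picture, the $nJ$ positions converge in total variation to independent uniform points of the corresponding cubes. In this limit the pictures are generated from the values of $N_D$ by a rule common to both ensembles. By Lemma 2, the squared Hellinger distance between the laws of these values is at most $CnL^{(d-1)(1-k)}(\ln L)^{2k+2}$. This tends to zero, and (7) follows as before.

### (ii) States in the LLL

Let $R=C_1\sqrt{\ln L}$. Since $D_0$ is Lipschitz, we can repeat the dimer construction with disjoint balls of radius $R$, with dimer lengths and spacings of order $R$. There are then of order $L/R$ dimers. Take for $u_j,u_j'$ the magnetic translates of $\phi_0$, truncated to the balls and normalised.

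The left side of (1) vanishes for $\rho\ge CR$ and is bounded for smaller $\rho$. So the state lies in $\mathcal C(K,1)$ for large $K$. In part (ii) of the theorem we have $\ell\ge L^{1/k}\gg R$, so each ball can again be placed in one cube. The groups contain of order $v/R$ dimers, which changes the Hellinger bound only by a power of $\ln L$. In both parts the margin around the threshold is of order $L/R\gg L/\ln L$.

Now remove the truncation and orthonormalise. This gives an LLL state. For large $C_1$, the many-body vector changes by at most $L^{-k-2}$, and so does $P$ in Hilbert–Schmidt norm. As $n\le L^k$, all probabilities change by $o(1)$, while $H$ and $W$ change by $o(L/R)$. The new state stays in the class after increasing $K$.

## IV. Interacting fermions in the lowest Landau level

We prove Theorem 3. By a magnetic translation we centre the disk at the origin. Let $m=\lceil C_2(r^2+\ln(1/\varepsilon))\rceil$ and $\zeta=e^{-3qm}$. By (S1), for large $C_2=C_2(q)$, both $\sum_{a\ge m}\sqrt{\tau_a}$ and $\sum_{a\ge m}h_1(\tau_a)$ are below $\zeta/10$. We write $\|\cdot\|_1$ for the trace norm.

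### (i) Reduction to $m$ orbitals

Let $\sigma$ be the reduced state on the orbitals $a<m$. Let $\mathcal R(\sigma)$ be the restriction to $D$ of $\sigma$ with all other orbitals empty.

For each $a\ge m$, rotate $\phi_a$ onto its normalised part outside the disk, within its angular momentum sector. The angle is $\arcsin\sqrt{\tau_a}$, so the corresponding unitary on Fock space is within $\zeta/2$ of the identity. After this rotation, the restriction to $D$ is exactly $\mathcal R(\sigma)$. Therefore
$$\|\rho_D-\mathcal R(\sigma)\|_1\le\zeta.\tag{S3}$$

Next, let $\rho_D,\rho_D'$ be restrictions of two LLL states with $\|\rho_D-\rho_D'\|_1\le\kappa\le1/2$. By the min-max principle, the $a$-th eigenmode of $1_D\Pi_01_D$ has occupation at most $\tau_a$. The modes $a\ge m$ thus carry entropy at most $\zeta$. The Araki–Lieb and Fannes–Audenaert inequalities give
$$|S_1-S_1'|\le m\kappa+h_1(\kappa)+2\zeta.\tag{S4}$$
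For $q>1$ we have $|{\rm Tr}\rho_D^q-{\rm Tr}\rho_D'^{\,q}|\le q\kappa$. Both traces are at least $e^{-(q-1)m}$, because $S_q\le S_1\le m$. For every $q\ge1$ it is therefore enough to estimate $\sigma$ within $\zeta$ in trace norm.

### (ii) Estimating $\sigma$

Let $M=C_3m$ with $C_3$ a large integer. The coefficients of a polynomial of degree below $M$ in each of $u,\bar u$ are bounded by $C_0^M$ times its $L^1$ norm on the unit disk, with $C_0$ absolute. This follows from a Legendre expansion on an inscribed square. By the Hahn–Banach theorem, for $a,b<m$ there is $g$ supported in the unit disk, with $|g|\le C_0^M$ and
$$\int g(u)\,\bar u^{a'}u^{b'}d^2u=\delta_{aa'}\delta_{bb'}\qquad(a',b'<M).$$
Define
$$f_{ab}(z)=\pi\sqrt{a!\,b!}\;m^{-1-(a+b)/2}\,e^{|z|^2}g(z/\sqrt m).$$
Then $|f_{ab}|\le e^{Cm}$. The matrix of $\Pi_0f_{ab}\Pi_0$ agrees with $|\phi_a\rangle\langle\phi_b|$ for $a',b'<M$. Its other entries are at most $\pi C_0^M\sqrt{m^{a'+b'}/(a'!\,b'!)}$. Summing them gives
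$$\big\|\Pi_0f_{ab}\Pi_0-|\phi_a\rangle\langle\phi_b|\big\|_1\le Ce^mC_0^M(e/C_3)^{M/2}\le\zeta\,e^{-10m},\tag{S5}$$
for large $C_3$.

Let $X_1,\dots,X_j$ be one-particle operators, and let $X^{(i)}$ act on particle $i$. In any fermionic state,
$$\Big|\Big\langle\sum_{i_1,\dots,i_j\ \rm distinct}X_1^{(i_1)}\cdots X_j^{(i_j)}\Big\rangle\Big|\le\prod_s\|X_s\|_1.\tag{S6}$$
Indeed, for normalised rank-one operators the sum is a product of creation and annihilation operators, each of norm one. The general case follows from the singular value decomposition.

For $j\le m$, evaluate on each picture the statistic
$$G=\sum_{i_1,\dots,i_j\ \rm distinct}\ \prod_{s=1}^jf_{a_sb_s}(z_{i_s}).$$
By (S5) and (S6), its mean is within $2m\zeta e^{-10m}$ of $\langle c^\dagger_{a_1}\cdots c^\dagger_{a_j}c_{b_j}\cdots c_{b_1}\rangle$.

Let $N'$ be the number of fermions in $|z|\le\sqrt m$. By (S6) its $i$-th factorial moment is at most $m^i$, so $\mathbb E\,2^{N'}\le e^m$. Since $|G|\le(e^{Cm}N')^j$, we obtain $\mathbb E|G|^2\le e^{Cm^2}$.

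There are at most $4^m$ such monomials, up to sign. By Chebyshev's inequality, $e^{Cm^2}$ pictures give all their expectations within $\zeta8^{-m}/2$, with probability at least $1-\varepsilon$. The state $\sigma$ commutes with the particle number. So each of its $4^m$ entries is zero or a signed sum of at most $2^m$ of these expectations. We thus obtain a matrix within $\zeta/2$ of $\sigma$ in trace norm. The nearest number-conserving density matrix is within $\zeta$ of $\sigma$, which proves (10).

### (iii) The lower bound

Let $j=\lfloor r^2/4\rfloor$. For $s,t\in\{0,1\}$, let $\Phi_{st}$ be the Slater state that fills $j$ consecutive orbitals starting at $sj$, and $j$ more starting at $(10+2t)j$. Consider
$$\Psi_\pm=\tfrac12\big(\Phi_{00}+\Phi_{01}+\Phi_{10}\pm\Phi_{11}\big).$$

By Poisson tail bounds, the first group of orbitals lies inside the disk and the second outside, up to weights $e^{-cr^2}$. Rotate them fully inside and outside, as in (i). Then $\Psi_+$ becomes a product state and $\Psi_-$ a maximally entangled pair of two-level systems. By the argument for (S4), or by continuity of ${\rm Tr}\rho_D^q$ when $q>1$, their entropies are $o(1)$ and $\ln2+o(1)$.

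The polynomial part of $\Phi_{st}$ is homogeneous. Under $|\Phi_{st}|^2$, the variable $\sum_i|z_i|^2$ therefore has a Gamma law, of shape $x_0+(s+2t)j^2$ with $x_0=O(j^2)$. Passing to a statistic can only increase the overlap of two laws. For two of these states, of shapes $x<x'$, the inequality $(\ln\Gamma)''(y)\ge1/y$ gives
$$\int|\Phi_{st}||\Phi_{s't'}|\le\frac{\Gamma\big((x+x')/2\big)}{\sqrt{\Gamma(x)\Gamma(x')}}\le e^{-(x'-x)^2/(8x')}\le e^{-c'r^4}.$$

The laws of one picture of $\Psi_+$ and of $\Psi_-$ differ only by such cross terms. For $n$ pictures their total variation distance is at most $Cne^{-c'r^4}$. This tends to zero if $n\le e^{cr^4}$ with $c<c'$. Since $\ln2>1/2$, no estimator is within $1/4$ of the entropy with probability $2/3$ for both states. This completes the proof of Theorem 3.
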